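# Single-Pass Source Localization Under Multiplicative Noise as a Moment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many fast trilateration methods read each measurement once, accumulate a fixed number of sums, and solve a small problem. We determine exactly how much accuracy this costs under independent multiplicative range noise with a known, smooth, positive density, finite Fisher information, and finite moments. Accuracy means large-sample efficiency in the worst sender geometry, and estimators are assumed consistent and differentiable in the sums. For summands given by tame formulas (arithmetic, powers, exponentials, logarithms, branching), the supremum of the efficiency over any number of sums is the share of the Fisher information captured by a space of polynomials. Under log-normal shadowing it is an explicit series, equal to about 7.5% at 5 dB and path-loss exponent 2.5. After one rescaling of the distances, the eigenvalue solver of Larsson et al. is optimal among estimators whose summands have degree at most four in the sender position. For log-normal noise we also find the supremum over arbitrary summands. It is extremely close to one at practical noise levels, but never equal to one.

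## I. Introduction

Trilateration recovers a receiver position $x\in\mathbb R^n$ from distances $d_j$ measured to known senders $s_j$, $j=1,\dots,m$. When the distances come from Received Signal Strength (RSS), their errors are large and multiplicative:
$$d_j^2=\|x-s_j\|^2e^{-Z_j}.\tag{1}$$
In the usual shadowing model, the $Z_j$ are independent and Gaussian.

The likelihood of (1) is difficult to maximize, so it is common to solve
$$\underset{y}{\text{minimize}}\ \sum_{j=1}^m a(d_j)\big(\|y-s_j\|^2-b(d_j)\big)^2\tag{2}$$
with some weight $a$ and some estimate $b$ of the squared distance. Exact and approximate solvers are given in [2]–[4]. Larsson et al. [1] reduced (2) to an eigenvalue problem of size $2n+1$, and chose weights for different noise distributions by linearizing the likelihood. Much of the speed of these methods has one source: the data enter only through a fixed number of sums. Such sums can also be updated online or added across a network. We call any estimator of this kind *single-pass*.

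The accuracy of these methods is well understood for small noise, where suitable weights reach the Cramér–Rao Lower Bound (CRLB) [5]. Bias corrections for log-normal noise appear in [6]. At a fixed noise level, the CRLB is reached as $m\to\infty$ by refining a first estimate on the raw measurements [7], [8], which takes a second pass. This leaves open how far the weights in (2) can be improved, and whether a larger solver fed by more sums could close the gap.

In this paper, we answer both questions for consistent estimators that are differentiable in the sums. The criterion is the efficiency, as $m\to\infty$, that can be guaranteed over all sender geometries. The noise assumptions are given in Section II. There are three results.

First, in Section III, we find the exact limit $e_\infty$ for all estimators with tame summands, however many sums they keep. We also find the limit $e_K$ for summands of degree at most $2K$ in the sender position, and give an algorithm that attains $e_K$ in every admissible geometry. For $K=2$ it is the solver of [1] with rescaled distances. In the plane, the limits are forced by senders spread uniformly around the receiver, as the ratio of the largest to the smallest range grows.

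Second, in Section IV, we evaluate the limits. For Rayleigh fading with path-loss exponent at least one, $e_\infty=1$. For log-normal shadowing, $e_\infty<1$, and it falls rapidly with the noise level. The difference comes from the classical fact that moments do not determine the log-normal law [9], [10].

Third, in Section V, we drop tameness and find the exact limit for log-normal noise. Fractal summands recover almost all of the information, but no choice of summands recovers all of it.

The closest statistical results we know concern exact sufficient statistics of fixed dimension [11] and the Fisher information in a *prescribed* function space, such as the polynomials [12], [13]. Here the space may be chosen freely. The main step is to show that an estimator which must work at every receiver position is forced to behave like a polynomial one.

## II. Single-Pass Estimators

### A. Noise and Geometry

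Throughout, $n\ge2$, and the $Z_j$ are independent copies of a variable $Z$. We write
$$t=e^Z=\|x-s\|^2/d^2.$$
We assume that $Z$ has a known, positive, continuously differentiable density $f$, that $\ell=-f'/f$ satisfies $\mathcal I=E\,\ell(Z)^2<\infty$, and that $Et^k<\infty$ for all positive integers $k$. Functions of $Z$, or equivalently of $t$, are viewed in $L^2(f)$, with norm $\|\cdot\|_f$.

The senders are drawn from a distribution $\mu$, independently of each other and of the noise. A finitely supported $\mu$ describes repeated measurements to fixed senders. The pair $(x,\mu)$ is *admissible* if the support of $\mu$ is compact, avoids $x$, and lies in no hyperplane. Put
$$\theta=\log\|x-s\|^2,\qquad \gamma=\nabla_x\theta=\frac{2(x-s)}{\|x-s\|^2},\qquad B=E\,\gamma\gamma^T.$$
The score of one measurement is $-\ell(Z)\gamma$, and its Fisher matrix is $J=\mathcal IB\succ0$.

### B. Features

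Let $\mathbb H=\mathbb R^n\times(0,\infty)$. A single-pass estimator has the form
$$\hat x=G(T),\qquad T=\frac1m\sum_{j=1}^m\varphi(s_j,d_j),\tag{3}$$
where $\varphi:\mathbb H\to\mathbb R^k$ and $G$ are Borel and do not depend on $m$, $x$, or $\mu$. The components of $\varphi$ are the *features*, and $V$ is their span. We may assume that one feature is the constant 1. We require the conditional second moments of the features, given the sender position and the true range, to be locally bounded on $\mathbb H$.

The estimator is *regular* if, for every admissible $(x,\mu)$, the map $G$ is differentiable at $\bar T=E\varphi$ and $G(\bar T)=x$. The computational cost of $G$ is unrestricted. By the delta method, $\sqrt m(\hat x-x)$ is then asymptotically normal with covariance
$$\Sigma=E\,\psi\psi^T,\qquad \psi=DG(\bar T)(\varphi-\bar T)\in V^n.$$
We define $\operatorname{eff}(x,\mu)=\operatorname{tr}J^{-1}/\operatorname{tr}\Sigma$. The *guaranteed efficiency* is its infimum over all admissible pairs.

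Two classes of features will be used. Features have *degree at most $2K$* if, for each fixed $d$, they are polynomials in $s$ of degree at most $2K$. Their dependence on $d$ is arbitrary. Degree four covers (2) for all $a$ and $b$, as well as its linear relaxation.

Features are *tame* if $\varphi$ is definable in an o-minimal expansion of the real field [14]. By [15], this includes every finite formula built from arithmetic, real powers, $\exp$, $\log$, comparisons, polynomial roots, and trigonometric functions on bounded intervals. It excludes functions that oscillate infinitely often. We need two facts from [14, Chs. 1–3].

- Definable functions are Borel, and composing them with semialgebraic maps preserves definability.
- In a definable family of functions of one variable, each member is monotone between finitely many break points, and the number of break points is bounded over the family.

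### C. Consequences of Regularity

**Proposition II.1.** *For a regular estimator and an admissible pair,*
$$E[\psi\mid s]=0\ \text{ for every } s\ne x,\qquad E[\ell(Z)\,\psi\gamma^T]=-I.\tag{4}$$

*Proof.* The conditional mean of the features is
$$\bar\varphi(s,\theta)=\int\varphi(s,e^{u/2})f(\theta-u)\,du.\tag{5}$$
Replace $\mu$ by $(1-\epsilon)\mu+\epsilon\delta_s$ and differentiate $G(\bar T)=x$ at $\epsilon=0^+$. This gives the first identity.

For the second, write $f_a=f(\theta+a-u)$ and factor $f_a-f_0=(\sqrt{f_a}+\sqrt{f_0})(\sqrt{f_a}-\sqrt{f_0})$. As $a\to0$, the function $\varphi(\sqrt{f_a}+\sqrt{f_0})$ is bounded in $L^2(du)$ and converges pointwise, hence weakly. Since $\mathcal I<\infty$, the quotient $(\sqrt{f_a}-\sqrt{f_0})/a$ converges in $L^2(du)$. Thus $\partial_\theta\bar\varphi=-E[\ell\varphi\mid s]$, which is locally bounded. We may therefore differentiate $G(\bar T)=x$ with respect to $x$ under the integral over $\mu$. Using $E\ell=0$ gives the claim. ∎

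## III. Moment Formulation

For $K=2,3,\dots$, let $\mathcal Q_K=\operatorname{span}\{t,\dots,t^K\}$, and let $\mathcal Q_\infty$ be the closure of their union in $L^2(f)$. Let $P_K$ be the orthogonal projection of $\ell$ onto the zero-mean elements of $\mathcal Q_K$, and define
$$e_K=\|P_K\|_f^2/\mathcal I,\qquad 2\le K\le\infty.$$
The mean of a polynomial can be removed by subtracting a multiple of $t$, so $e_K\uparrow e_\infty$.

Let $\Pi_K$ be the projection onto $\mathcal Q_K$. Within $\mathcal Q_K$, the orthogonal complement of the zero-mean elements is spanned by $\Pi_K1$. Consequently,
$$\mathcal Ie_K=\min_{\lambda\in\mathbb R}\|\Pi_K(\ell-\lambda)\|_f^2.\tag{6}$$

Let $\mu_{x,h}$ have density proportional to $\|x-s\|^{2-n}$ on the shell $h\le\|x-s\|\le1$. In the plane, this is the uniform distribution on an annulus.

**Theorem III.1.** *Assume the noise model of Section II-A, and let $K\ge2$ be finite.*

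*(a) Algorithm 1 below is a regular single-pass estimator with tame features of degree at most $2K$. It has $\Sigma=J^{-1}/e_K$ for every admissible pair.*

*(b) Every regular single-pass estimator with features of degree at most $2K$ satisfies $\limsup_{h\to0}\operatorname{eff}(x,\mu_{x,h})\le e_K$ for every $x$.*

*(c) Every regular single-pass estimator with tame features satisfies $\limsup_{h\to0}\operatorname{eff}(x,\mu_{x,h})\le e_\infty$ for almost every $x$.*

*In particular, the supremum of the guaranteed efficiency is $e_K$ for features of degree at most $2K$, and $e_\infty$ for tame features.*

A continuum of senders is not essential. By Carathéodory's theorem, some finitely supported distribution has the same averages of $\bar\varphi$, $E[\psi\psi^T\mid s]$, $\gamma\gamma^T$, $s$, and $ss^T$ as $\mu_{x,h}$. It is admissible and gives the same efficiency. We claim no rate in $h$, and the theorem does not exclude higher efficiency when the ratio of the ranges is bounded in advance.

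### A. The Proposed Algorithm

Let $\kappa=Et^2/Et$, and let $\rho_K$ be a polynomial with $t\rho_K'(t)=P_K(t)$.

> **Algorithm 1: Single-Pass Trilateration**
>
> **Input:** Senders $s_j$, distances $d_j$, order $K$.
> **Output:** Receiver position $\hat x$.
>
> 1. In one pass, accumulate the coefficients of the polynomials
> $$C_0(y)=\frac1m\sum_j\Big(\frac{\|y-s_j\|^2}{d_j^2}-\kappa\Big)^2,\qquad C(y)=\frac1m\sum_j\rho_K\Big(\frac{\|y-s_j\|^2}{d_j^2}\Big).$$
> 2. Find a global minimizer $y_0$ of $C_0$ with the eigenvalue solver of [1].
> 3. If $K=2$, return $y_0$. Otherwise, return $y_0-\nabla^2C(y_0)^{-1}\nabla C(y_0)$.

Where a step is undefined, the output may be chosen arbitrarily.

The cost $C_0$ uses the RSS weights $d_j^{-4}$ of [1], with $d_j^2$ replaced by $\kappa d_j^2$. Without this factor, the expected gradient at the true position is $2(Et^2-Et)E\gamma$. This is nonzero in general, and the estimator is then inconsistent.

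**Proposition III.2.** *The estimator $y_0$ is regular, with $\Sigma=J^{-1}/e_2$.*

*Proof.* By the choice of $\kappa$,
$$EC_0(y)=Et^2\int\Big(\frac{\|y-s\|^2}{\|x-s\|^2}-1\Big)^2d\mu+\text{const}.$$
The support of $\mu$ lies in no hyperplane, so $y=x$ is the only minimizer. The Hessian there is $2(Et^2)B\succ0$, and the leading term is a positive multiple of $\|y\|^4$. The global minimizer is therefore a smooth function of the coefficients nearby.

Implicit differentiation gives $\psi=-(Et^2)^{-1}B^{-1}P(t)\gamma$, where $P=t^2-\kappa t$. This polynomial spans the zero-mean elements of $\mathcal Q_2$. Integration by parts gives $E[P\ell]=E[tP'(t)]=Et^2$. Hence $\mathcal Ie_2=(Et^2)^2/\|P\|_f^2>0$, and the formula for $\Sigma$ follows. ∎

We analyze the Newton step in a form that will also be used in Section V. Derivatives refer to $y$.

**Proposition III.3.** *Let $c(y;y_0,s,d)$ be a finite sum of products of a polynomial in $y$, a continuous function of $y_0$, and a feature. Suppose that, for every admissible pair, $E\nabla c(x;y_0,s,d)=0$ for all fixed $y_0$, and that $H=E\nabla^2c(x;x,s,d)$ is invertible. Then one Newton step on the average cost, from the $y_0$ of Algorithm 1, is a regular single-pass estimator with*
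$$\psi=-H^{-1}\nabla c(x;x,s,d).$$

*Proof.* The average cost $C(y;y_0,T)$ is linear in $T$. With $\epsilon=\|T-\bar T\|$, Proposition III.2 gives $y_0-x=O(\epsilon)$. Since $\nabla C(x;y_0,\bar T)=0$, continuity in $y_0$ gives
$$\nabla C(y_0;y_0,T)=H(y_0-x)+\nabla C(x;x,T-\bar T)+o(\epsilon).$$
The Hessian used in the step is $H+o(1)$. The output is therefore $x-H^{-1}\nabla C(x;x,T-\bar T)+o(\epsilon)$. ∎

*Proof of Theorem III.1(a).* The features are polynomials in $s$ and $d^{-2}$, of degree at most $2K$ in $s$. The case $K=2$ is Proposition III.2. For $K>2$, the gradient of one term of $C$ at $x$ is $P_K(t)\gamma$, which has mean zero. Its Hessian is $tP_K'(t)\gamma\gamma^T+P_K(t)\nabla^2\theta$, so
$$H=E[P_K\ell]B=\|P_K\|_f^2B.$$
Proposition III.3 gives $\Sigma=B^{-1}/\|P_K\|_f^2=J^{-1}/e_K$. ∎

### B. Reduction to an Approximation Problem

We now turn to the upper bounds, taking $K=\infty$ in the tame case. Let $\lambda$ attain (6), and put
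$$g=\ell-\lambda,\qquad \Delta=\operatorname{dist}(g,\mathcal Q_K)^2=\|g\|_f^2-\mathcal Ie_K.$$
With expectations under $\mu_{x,h}$, it suffices to prove
$$\liminf_{h\to0}\ \inf_{\phi\in V^n}\frac{E\|\phi-g\gamma\|^2}{\operatorname{tr}B}\ge\Delta.\tag{7}$$
Indeed, (4) gives $E[g\,\psi^T\gamma]=-n$. Inserting $\phi=-n\psi/\operatorname{tr}\Sigma$ in (7) then yields
$$\frac{n^2}{\operatorname{tr}\Sigma\,\operatorname{tr}B}\le\mathcal Ie_K+o(1).$$
By rotational symmetry, $\operatorname{tr}J^{-1}=n^2/(\mathcal I\operatorname{tr}B)$. Thus $\operatorname{eff}\le e_K+o(1)$.

To study (7), we change variables. Let $L=\log h^{-2}$. Reweighting $\mu_{x,h}$ by $\|\gamma\|^2/\operatorname{tr}B$ makes $\theta$ uniform on $[-L,0]$. The vector $w=(x-s)/d$ is independent of $\theta$, has a uniform direction, and satisfies $\|w\|^2=t$. Its law $\nu$ has a continuous positive density away from the origin.

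Put $u=\theta-Z=\log d^2$ and $p_u(w)=\frac d2\phi(x-dw,d)$. Since $\gamma=2w/(td)$, the quotient in (7) equals $L^{-1}\int_{\mathbb R}\mathcal D(u)\,du$, where
$$\mathcal D(u)=\int t\,\Big\|p_u(w)-\frac{gw}t\Big\|^2\,\mathbf 1\{-L\le u+Z\le0\}\,d\nu(w).\tag{8}$$

Let $p$ be a polynomial map of degree at most $2K$, or of any degree if $K=\infty$. The average of $w^Tp(w)$ over the sphere $\|w\|^2=t$ belongs to $\mathcal Q_K$, because odd terms cancel and there is no constant term. The Cauchy–Schwarz and Jensen inequalities give
$$\int t\,\Big\|p-\frac{gw}t\Big\|^2d\nu\ \ge\int(w^Tp-g)^2\,d\nu\ \ge\ \Delta.\tag{9}$$

*Proof of Theorem III.1(b).* Each $p_u$ has degree at most $2K$. Let $\Delta_R$ be the minimum, over such maps, of the left side of (9) restricted to $|Z|\le R$. This is a finite-dimensional least-squares problem. As $R\to\infty$, its coefficients converge to those of the unrestricted problem, whose Gram matrix is positive definite. Thus $\lim_R\Delta_R\ge\Delta$.

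For $-L+R\le u\le-R$, we have $\mathcal D(u)\ge\Delta_R$. Letting first $L\to\infty$ and then $R\to\infty$ proves (7). ∎

### C. Tame Features at Small Scales

Tame features can reproduce the score exactly at one chosen receiver position. The next proposition shows that near almost every position, only polynomials survive magnification. The link between finite-dimensional translation-invariant spaces and exponential polynomials is classical [16]. Here the invariance appears in the limit, and dilations remove the exponentials.

**Proposition III.4.** *Let $V$ be spanned by $k$ tame features. For almost every $x$, the following holds. Suppose that $\phi_i\in V$, $h_i\to0^+$, and*
$$\phi_i(x-h_iw,h_i\delta)\to\pi(w,\delta)$$
*almost everywhere on $\mathbb H$, where $\pi$ is locally integrable away from $w=0$. Then, for almost every $\delta$, the function $\pi(\cdot,\delta)$ agrees almost everywhere with a polynomial.*

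*Proof.* Let $\Gamma$ be the countable group of maps $M(w,\delta)=(aw+\tau,a\delta)$ with $a\in\mathbb Q_{>0}$ and $\tau\in\mathbb Q^n$. Put $S_{x,h}(w,\delta)=(x-hw,h\delta)$, so that
$$S_{x,h}M=S_{x-h\tau,ah}.\tag{10}$$
For a finite tuple $F=(M_1,\dots,M_N)$ in $\Gamma$ and a point $\xi\in\mathbb H$, let $\Omega_F(x,h,\xi)$ be the orthogonal projector onto
$$\big\{\big(\phi(S_{x,h}M_1\xi),\dots,\phi(S_{x,h}M_N\xi)\big):\phi\in V\big\}\subset\mathbb R^N.$$
Its entries are bounded and definable, hence monotone in $h$ near zero. So it converges as $h\to0$ to a projector $\Omega_F(x,\xi)$ of rank at most $k$, which is Borel in $(x,\xi)$.

*Invariance of the limit.* By (10),
$$\Omega_{MF}(x,h,\xi)=\Omega_F(x-h\tau,ah,\xi).$$
Fix $\xi$ and let $h\to0$. By bounded convergence and the continuity of translation in $L^1_{\rm loc}(dx)$, we obtain
$$\Omega_{MF}(x,\xi)=\Omega_F(x,\xi)\tag{11}$$
for almost every $x$. By Fubini's theorem and countability, almost every $x$ satisfies (11) for almost every $\xi$ and all $M$ and $F$. Fix such an $x$. This choice does not depend on the sequences $\phi_i$ and $h_i$.

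*Translations are unipotent.* For $\xi$ satisfying (11), let $W$ consist of the functions $\Gamma\to\mathbb R$ whose restriction to every tuple $F$ lies in the range of $\Omega_F(x,\xi)$. Linearly independent functions remain independent on some finite tuple, so $\dim W\le k$. By (11), $W$ is invariant under left translation by $\Gamma$.

Let $U_\tau$ be the operator on $W$ induced by $(w,\delta)\mapsto(w+\tau,\delta)$. Conjugation by a dilation shows that $U_\tau$ is similar to $U_\tau^j$ for every integer $j\ge1$. Its eigenvalues form a finite set of nonzero numbers that is closed under powers, so they are roots of unity. Taking $j$ to be a common multiple of their orders shows that they all equal one. Hence $(U_\tau-I)^k=0$.

*The limit is polynomial.* For almost every $\xi$, the assumed convergence holds, with finite limits, on the whole orbit $\Gamma\xi$. The function $M\mapsto\pi(M\xi)$ then lies in $W$. Therefore, for every rational $\tau$,
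$$\sum_{j=0}^k(-1)^j\binom kj\pi(w+j\tau,\delta)=0\quad\text{almost everywhere}.\tag{12}$$
With $\tau\ne0$, this expresses values near $w=0$ by values away from it, so $\pi$ is locally integrable there too. Now fix a typical $\delta$, and let $\tau\to0$ along each coordinate axis. Dividing (12) by $\|\tau\|^k$ gives $\partial_{w_l}^k\pi(\cdot,\delta)=0$ in the sense of distributions, for $l=1,\dots,n$. Such a distribution is a polynomial. ∎

*Proof of Theorem III.1(c).* Take $x$ as in Proposition III.4, and suppose that (7) fails. Then there are constants $0<c_1<c_2<\Delta$, lengths $L_i\to\infty$, and $\phi_i\in V^n$ with $\int\mathcal D_i\le c_1L_i$.

We first select a scale. For fixed $i$ and integer $j$, put $a_j=\int_j^{j+1}\mathcal D_i$. At most $c_1L_i/c_2$ integers $j$ have $a_j>c_2$. For any $c_3>0$, at most $3c_1L_i/c_3$ integers $j$ have $a_{j+l}>c_32^{|l|}$ for some $l\in\mathbb Z$. Choose $c_3$ with $c_1/c_2+3c_1/c_3<1$. For large $i$, there is then an integer $j_i\in[-L_i+\sqrt{L_i},-\sqrt{L_i}]$ with
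$$a_{j_i}\le c_2,\qquad a_{j_i+l}\le c_32^{|l|}\ \text{ for all } l.\tag{13}$$

Put $h_i=e^{j_i/2}\to0$ and $\pi_i(w,\delta)=\frac{h_i}2\phi_i(x-h_iw,h_i\delta)$. In the notation of (8),
$$p_{j_i+u}(w)=\delta\,\pi_i(\delta w,\delta),\qquad\delta=e^{u/2}.$$
The components of all the $\pi_i$ belong to one definable family. Their arctangents therefore have uniformly bounded variation along axis-parallel lines, and so form a bounded set in $BV_{\rm loc}(\mathbb H)$. By compactness in $L^1_{\rm loc}$, a subsequence of the $\pi_i$ converges almost everywhere to a map $\pi$ with values in $[-\infty,\infty]^n$.

After the shift by $j_i$, the indicators in (8) tend to one pointwise. Fatou's lemma and (13) show that
$$\int_l^{l+1}\!\!\int t\,\Big\|\delta\,\pi(\delta w,\delta)-\frac{gw}t\Big\|^2d\nu\,du\tag{14}$$
is finite for every $l$, and at most $c_2$ for $l=0$. Thus $\pi$ is locally square integrable away from $w=0$. By Proposition III.4, $\pi(\cdot,\delta)$ is polynomial for almost every $\delta$. Then (9) shows that (14) is at least $\Delta>c_2$, a contradiction. ∎

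## IV. Fading and Shadowing

Since $E\ell=0$, we have $e_\infty=1$ exactly when $\ell\in\mathcal Q_\infty$. Whether tame single-pass estimators can approach the CRLB in all geometries is thus a question of polynomial approximation.

### A. Fading

**Proposition IV.1.** *If $Ee^{c\sqrt t}<\infty$ for some $c>0$, then $e_\infty=1$.*

*Proof.* We use the standard argument for determinacy. Let $\chi\in L^2(f)$ be orthogonal to $\mathcal Q_\infty$. The function $\zeta\mapsto E[\chi t\cos(\zeta\sqrt t)]$ is holomorphic for $|\operatorname{Im}\zeta|<c/2$, and all its Taylor coefficients at zero vanish. Uniqueness of the cosine transform gives $\chi=0$. ∎

If the received power is multiplied by a factor $Y$ and the path-loss exponent is $\eta$, then $t=Y^{2/\eta}$. The proposition covers Rayleigh and Nakagami fading, where $Y$ has a gamma distribution, for all $\eta\ge1$.

For Rayleigh fading with $\eta=2$, the variable $t$ is exponential and $\ell=t-1$. The Laguerre polynomials are orthonormal and equal one at zero, and $-\ell$ is the one of degree one. It follows that $e_K=1-1/K$.

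### B. Log-Normal Shadowing

Shadowing with standard deviation $\sigma$ dB gives $Z\sim\mathcal N(0,v)$, where $v=(\sigma\log10/(5\eta))^2$. Then $\ell=Z/v$, $\mathcal I=1/v$, and $\kappa=e^{3v/2}$. Put
$$q=e^{-v},\qquad(q)_l=\prod_{i=1}^l(1-q^i),\qquad A_l=\sum_{i=1}^l\frac{q^i}{1-q^i}.$$

**Proposition IV.2.** *For log-normal noise and $2\le K\le\infty$,*
$$e_K=v\min_{\lambda\in\mathbb R}\sum_{0\le l<K}q^{l+1}(q)_l\,(A_l-\lambda)^2.\tag{15}$$
*In particular,*
$$e_2=\frac{v}{e^{4v}-2e^{2v}+e^v},$$
*and $e_\infty/e_2\to1$ both as $v\to0$ and as $v\to\infty$.*

*Proof.* Let $\chi_\beta=t^\beta/Et^\beta$. Then
$$E\chi_\beta=1,\qquad E[\chi_\beta\ell]=\beta,\qquad E[\chi_\alpha\chi_\beta]=q^{-\alpha\beta}.$$
Expand $r_l(z)=z\prod_{i=1}^l(1-q^iz)=\sum_jc_jz^j$, and put $R_l=\sum_jc_j\chi_j$. Up to scaling, the $R_l/t$ are the Stieltjes–Wigert polynomials [17].

We have $E[R_l\chi_\beta]=r_l(q^{-\beta})$, which vanishes for $\beta=1,\dots,l$. So the $R_l$ with $l<K$ form an orthogonal basis of $\mathcal Q_K$. Moreover,
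$$\|R_l\|_f^2=c_{l+1}r_l(q^{-l-1})=q^{-l-1}(q)_l,$$
$$ER_l=r_l(1)=(q)_l,\qquad E[R_l\ell]=r_l'(1)=(q)_l(1-A_l).$$
Substitution in (6), with $\lambda$ replaced by $1-\lambda$, gives (15).

For $K=2$, the minimum is $q^4/(1-2q^2+q^3)$. As $v\to0$, we have $e_2\to1$ and $e_2\le e_\infty\le1$. As $v\to\infty$, the choice $\lambda=0$ gives $e_\infty\le vq^4(1+O(q))$, which matches $e_2$. ∎

Table I evaluates (15). The third row corresponds to 5 dB shadowing with $\eta=2.5$. There, every regular tame single-pass estimator has an asymptotic variance of more than 13 times the CRLB in some geometry. The rescaled eigenvalue solver is within a factor of two of this limit.

**Table I.** Limits on the guaranteed efficiency under log-normal shadowing (rounded).

| $\sigma/\eta$ (dB) | $v$ | Degree four, $e_2$ | Tame features, $e_\infty$ |
|---|---|---|---|
| 1.0 | 0.212 | 41% | 95% |
| 1.5 | 0.477 | 15% | 38% |
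| 2.0 | 0.848 | 4.0% | 7.5% |
| 2.5 | 1.325 | 0.75% | 1.1% |

## V. Arbitrary Features

It remains to see how much of the loss is due to tameness and how much to the single pass itself. For log-normal noise, let
$$\ell_*=\ell-E[\ell\mid Z\bmod v],\qquad e_*=\|\ell_*\|_f^2/\mathcal I.$$
The density of $Z\bmod v$ is
$$f_v(z)=\frac1v\Big(1+2\sum_{l\ge1}e^{-2\pi^2l^2/v}\cos\frac{2\pi lz}v\Big),$$
and the conditional expectation above is $-f_v'/f_v$. Hence
$$e_*=1-v\int_0^v\frac{f_v'(z)^2}{f_v(z)}\,dz<1.$$
The leading term of the deficit is $8\pi^2v^{-1}e^{-4\pi^2/v}$. The deficit is below $10^{-10}$ in every row of Table I.

**Theorem V.1.** *Let the noise be log-normal.*

*(a) For every regular single-pass estimator, there is an open ball such that $\Sigma\succeq J^{-1}/e_*$ for every admissible pair with the receiver and all senders in that ball.*

*(b) For every $\epsilon>0$, there is a regular single-pass estimator with continuous features such that $\Sigma\preceq(1+\epsilon)J^{-1}/e_*$ for every admissible pair.*

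*In particular, the supremum of the guaranteed efficiency over all regular single-pass estimators is $e_*$.*

### A. The Upper Bound

*Proof of Theorem V.1(a).* Since $f$ is Gaussian and (5) converges absolutely for all real $\theta$, the function $\bar\varphi(s,\theta)$ is entire in $\theta$.

Choose $x_0$ to maximize the dimension of the span of the vectors $\bar\varphi(s,\log\|x_0-s\|^2)$, $s\ne x_0$. Choose senders $s_i$ that give a basis, and let $A(y)$ have rows $\bar\varphi(s_i,\log\|y-s_i\|^2)^T$. Near $x_0$, the rows remain independent and, by maximality, still span. The matrix
$$N(y)=I-A^T(AA^T)^{-1}A$$
therefore satisfies
$$N(y)\,\bar\varphi(s,\log\|y-s\|^2)=0\tag{16}$$
for all $s\ne y$ and all real $y$ within some distance $3R$ of $x_0$. Decrease $R$ so that $N$ extends holomorphically to the complex ball of radius $3R$.

Let $x\ne s$ lie in the real ball of radius $R$ about $x_0$. Write $x-s=r\omega_1$ with $r=\|x-s\|$, and choose a unit vector $\omega_2\perp\omega_1$. The loop
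$$y(\vartheta)=s+r\Big(\frac{e^{i\vartheta}+1}2\,\omega_1+\frac{e^{i\vartheta}-1}{2i}\,\omega_2\Big),\qquad0\le\vartheta\le2\pi,$$
starts at $x$, stays in the complex ball, and satisfies $(y-s)^T(y-s)=r^2e^{i\vartheta}$. Continuing (16) analytically around it leaves $N$ unchanged and adds $2\pi i$ to the logarithm. Thus
$$N(x)\,\bar\varphi(s,\theta+2\pi il)=0,\qquad l\in\mathbb Z.$$

By (4), each component of $\psi$ has the form $c^T\varphi$ with $A(x)c=0$, and hence $c^T=c^TN(x)$. Also,
$$f(z+2\pi il)=f(z)\,e^{2\pi^2l^2/v}\,e^{-2\pi ilz/v}.$$
Together with (5), this gives $E[\psi\,e^{-2\pi ilZ/v}\mid s]=0$ for all $l$. So, given $s$, the function $\psi$ is orthogonal to every square-integrable function of $Z\bmod v$.

The second identity in (4) now becomes $E[\ell_*\psi\gamma^T]=-I$. The matrix Cauchy–Schwarz inequality gives $\Sigma\succeq(\|\ell_*\|_f^2B)^{-1}=J^{-1}/e_*$. ∎

### B. Attaining the Bound

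The construction lets weights that depend on a first estimate be applied after the data have been summed. It relies on snowflake embeddings, introduced by Assouad [18].

We use the nearly isometric version of Gottlieb and Krauthgamer [19]. For $0<\alpha<1$ and $\epsilon'>0$, there is a dimension $N=N(n,\alpha,\epsilon')$ such that every finite subset of $\mathbb R^n$ admits a map $\Phi$ into $\mathbb R^N$ with
$$\|x-s\|^{2\alpha}\le\|\Phi(x)-\Phi(s)\|^2\le(1+\epsilon')\|x-s\|^{2\alpha}.\tag{17}$$
After normalizing $\Phi(0)=0$, a diagonal argument on $\mathbb Q^n$ and extension by continuity give such a map on all of $\mathbb R^n$.

*Proof of Theorem V.1(b).* For $0<\alpha<1$, put
$$\kappa_\alpha=Et^{2+\alpha}/Et^{1+\alpha},\qquad g_\alpha=t^{1+\alpha}(t-\kappa_\alpha).$$
The function $g_\alpha$ is a multiple of $\chi_{2+\alpha}-\chi_{1+\alpha}$ and has mean zero.

Suppose that $\chi\in L^2(f)$ is orthogonal to every $g_\alpha$. The function $\beta\mapsto E[\chi\chi_\beta]$ is entire, so it has period one. For real $\beta$, it equals $E\chi(Z+\beta v)$. Uniqueness of the Laplace transform gives $\chi(z+v)=\chi(z)$ almost everywhere, and hence $\chi\perp\ell_*$. It follows that $\ell_*$ lies in the closed span of the $g_\alpha$.

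Fix a finite combination $\sum_ic_ig_{\alpha_i}$ close to $\ell_*$, and then choose maps $\Phi_i$ satisfying (17) with $\alpha=\alpha_i$. Consider the cost
$$c(y;y_0,s,d)=\sum_i\frac{c_i}2\,\frac{\|\Phi_i(y_0)-\Phi_i(s)\|^2}{d^{2\alpha_i}}\Big(\frac{\|y-s\|^2}{d^2}-\kappa_{\alpha_i}\Big)^2.$$
Expanding the squared norms puts it in the form required by Proposition III.3, with continuous features. Its gradient at $y=x$ is
$$\sum_ic_i\frac{\|\Phi_i(y_0)-\Phi_i(s)\|^2}{\|x-s\|^{2\alpha_i}}\,g_{\alpha_i}(t)\,\gamma,$$
which has mean zero for every fixed $y_0$.

At $y_0=x$, write this gradient as $g_{x,s}(t)\gamma$. By choosing the combination and then $\epsilon'$, we can make $\|g_{x,s}-\ell_*\|_f$ as small as we wish, uniformly in $x\ne s$. The identity $E[t^\alpha(2t^2-\kappa_\alpha t)]=Et^{2+\alpha}=E[g_\alpha\ell]$ shows that the expected Hessian is
$$H=\int E[g_{x,s}\ell]\,\gamma\gamma^Td\mu.$$
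The covariance of the gradient is $C=\int\|g_{x,s}\|_f^2\,\gamma\gamma^Td\mu$.

Both scalar coefficients are uniformly within some small $\delta$ of $\mathcal Ie_*$. Proposition III.3 therefore gives
$$\Sigma=H^{-1}CH^{-1}\preceq\frac{\mathcal Ie_*+\delta}{\mathcal Ie_*-\delta}\,H^{-1}\preceq\frac{\mathcal Ie_*+\delta}{(\mathcal Ie_*-\delta)^2}\,B^{-1}.$$
Taking $\delta$ small completes the proof. ∎

The number of features depends only on $n$, $v$, and $\epsilon$. We have not tried to make it small, so this is an existence result.

## VI. Conclusion

We have determined the large-sample accuracy that regular single-pass estimators with tame features can guarantee under multiplicative noise. It is governed by how well polynomials approximate the score. Among features of degree at most four, the eigenvalue solver of [1] is optimal once the distances are rescaled. Under strong log-normal shadowing, no larger tame solver guarantees much more. Approaching the CRLB in all geometries then requires leaving this class, for example by a second pass or by non-tame features.

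The results concern $m\to\infty$, and the upper bounds of Theorem III.1 use an unbounded ratio of ranges. Finite-sample versions remain open, as does the number of sums needed for a given ratio. It would also be of interest to treat unknown transmit power and correlated shadowing.

## References

[1] M. Larsson, V. Larsson, K. Åström, and M. Oskarsson, "Single-source localization as an eigenvalue problem," *IEEE Trans. Signal Process.*, vol. 73, 2025. arXiv:2502.18135.

[2] A. Beck, P. Stoica, and J. Li, "Exact and approximate solutions of source localization problems," *IEEE Trans. Signal Process.*, vol. 56, no. 5, 2008.

[3] K. W. Cheung, H. C. So, W. Ma, and Y. T. Chan, "Least squares algorithms for time-of-arrival-based mobile location," *IEEE Trans. Signal Process.*, vol. 52, no. 4, 2004.

[4] Y. Zhou, "A closed-form algorithm for the least-squares trilateration problem," *Robotica*, vol. 29, no. 3, 2011.

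[5] S. Chen and K. C. Ho, "Achieving asymptotic efficient performance for squared range and squared range difference localizations," *IEEE Trans. Signal Process.*, vol. 61, no. 11, 2013.

[6] H. C. So and L. Lin, "Linear least squares approach for accurate received signal strength based source localization," *IEEE Trans. Signal Process.*, vol. 59, no. 8, 2011.

[7] G. Zeng et al., "Global and asymptotically efficient localization from range measurements," arXiv:2203.16951, 2022.

[8] "RSS-based localization: Ensuring consistency and asymptotic efficiency," arXiv:2505.13070, 2025.

[9] T. J. Stieltjes, "Recherches sur les fractions continues," *Ann. Fac. Sci. Toulouse*, vol. 8, 1894.

[10] C. C. Heyde, "On a property of the lognormal distribution," *J. Roy. Statist. Soc. B*, vol. 25, 1963.

[11] B. O. Koopman, "On distributions admitting a sufficient statistic," *Trans. Amer. Math. Soc.*, vol. 39, 1936.

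[12] A. M. Kagan, "Fisher information contained in a finite-dimensional linear space, and a correctly posed version of the method of moments," *Probl. Inf. Transm.*, vol. 12, 1976.

[13] R. G. Jarrett, "Bounds and expansions for Fisher information when the moments are known," *Biometrika*, vol. 71, 1984.

[14] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[15] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, vol. 85, 1994.

[16] P. M. Anselone and J. Korevaar, "Translation invariant subspaces of finite dimension," *Proc. Amer. Math. Soc.*, vol. 15, 1964.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., 1975.

[18] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, vol. 111, 1983.

[19] L.-A. Gottlieb and R. Krauthgamer, "A nonlinear approach to dimension reduction," *Discrete Comput. Geom.*, vol. 54, 2015.
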